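\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\X}{\bm{X}}
\newcommand{\Z}{\bm{Z}}
\newcommand{\U}{\bm{U}}
\newcommand{\z}{\bm{z}}
\newcommand{\R}{\mathbb{R}}

\title{\bf A Short Proof of the Convergence Rate of\\ Deep Fr\'echet Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep Fr\'echet regression predicts a random object in a metric space from a Euclidean predictor by feeding the output of neural networks into local Fr\'echet regression. Iao, Zhou and M\"uller derived its convergence rate by passing through two intermediate minimizers, with separate consistency and peeling arguments for each of the three resulting distances. We give a short proof that compares the estimator with its target once. The main observation is that curvature conditions survive uniform limits, so the population criterion inherits the best of the three curvature exponents in their assumptions. The neural network step reduces to two exponential moment bounds. The argument recovers the theorem for all values of the exponents and sharpens it: with bandwidth $h$ and manifold dimension $r$, the factor $h^{-r-1}$ multiplying the network error becomes $h^{-1}$.
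\end{abstract}

\section{Introduction}
\label{sec:intro}
Networks, covariance matrices and probability distributions increasingly appear as responses in regression problems. Viewed as points of a metric space, such responses have a conditional Fr\'echet mean, which takes the place of the regression function. Since this mean is defined as a minimizer, convergence rates for its estimators depend on how quickly a criterion grows away from its minimum.

\citet{pete:19} introduced local Fr\'echet regression. They analyzed its bias and stochastic error separately, under one curvature condition for the population criterion and another for its smoothed version; see \citet{im:26} for a recent result under such a pair of conditions. For a fixed design on an interval, \citet{scho:22} needed quadratic growth of the population criterion only. To accommodate high-dimensional predictors, \citet{iao:25} proposed deep Fr\'echet regression (DFR), in which the smoothing is carried out over $r$ manifold coordinates predicted by deep neural networks (DNNs). Their main result, Theorem 2 of that paper, states that if $nh^r\to\infty$ and $h^{-r-2}\zeta_n\to0$, then at a new predictor $\X$,
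\begin{equation}
\label{eq:orig}
d\{\hat m(\X),m(\X)\}=O_p\big\{h^{2/(\gamma_1-1)}+(nh^r)^{-1/\{2(\gamma_2-1)\}}+(h^{-r-1}\zeta_n)^{1/(\gamma_3-1)}\big\}.
\end{equation}
Here $\zeta_n$ bounds the error of the networks, and $\gamma_1,\gamma_2,\gamma_3$ are the curvature exponents of the population, smoothed and empirical criteria. \citet{cui:26} give a bound of the same form for a single-index model, and \citet{mata:26} study a different network estimator that dispenses with the manifold. Smoothing over estimated predictors with scalar responses is treated by \citet{mamm:12}.

The only proof of \eqref{eq:orig} that we know of is the original one. It splits the error into three distances and gives each its own consistency proof and peeling argument. Together with the analysis of the networks, this takes six auxiliary lemmas. Because the three exponents may differ, the split appears to be forced by the statement. However, the smoothed and empirical criteria converge uniformly to the population criterion, and their curvature passes to the limit. The population criterion therefore has exponent $\min(\gamma_1,\gamma_2,\gamma_3)$, and one comparison with the target gives all three terms.

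This paper contributes the following. First, the limit argument removes the need for any rate for the intermediate minimizers, and a single dyadic union bound replaces the three peeling arguments. Second, the in-sample and out-of-sample errors of the networks follow from two exponential moment bounds, without appeal to an existing oracle inequality. Third, the errors in the predictors enter through one scalar quantity. Averaging it over the new predictor replaces $h^{-r-1}$ by $h^{-1}$, an improvement that \citet{iao:25} obtain only under an additional hypothesis on the largest in-sample error.

Several of the ingredients are borrowed. Working with growth of the population criterion alone follows \citet{scho:22}, the expansion of the bias through conditional densities follows \citet{pete:19}, and the Lipschitz bound on perturbed kernels follows \citet{iao:25}. The dyadic bound is the usual one for M-estimators \citep[Section 3.2]{well:96}. Subtracting a quadratic term before taking exponential moments is a known device in least squares theory \citep{lian:15,klus:16}, and integrating local weights over the test point goes back at least to \citet{ston:77}.

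Section \ref{sec:pre} fixes notation, and Section \ref{sec:met} recalls the estimator. The results are stated in Section \ref{sec:the}, where \eqref{eq:orig} is deduced from them, and Section \ref{sec:dis} comments on their scope. All proofs are in the Supplementary Material at the end of the paper.

\section{Preliminaries}
\label{sec:pre}
\subsection{Notation}
For a vector $\bm u$, the symbols $\bm u^{\oplus0},\bm u^{\oplus1},\bm u^{\oplus2}$ stand for $1,\bm u,\bm u\bm u^\T$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, $\|\cdot\|_\infty$ is the sup-norm, and $\|\cdot\|_0$ counts nonzero entries. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ free of $n$, and $a\asymp b$ if also $b\lesssim a$. The closed ball of radius $t$ about $y$ is $B_t(y)$, and $N(\varepsilon,S,d)$ is the least number of balls of radius $\varepsilon$ that cover $S$. Estimators are taken to be measurable. Assumptions carry the same labels as in \citet{iao:25}.

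\subsection{Deep neural networks}
A network on $[0,1]^p$ with depth $L$ and widths $\mathbf p=(p,p_1,\ldots,p_L,1)$ is a function
\begin{equation}
\label{eq:dnn}
g(\bm x)=W_L\,\sigma\{\cdots\sigma(W_0\bm x+\bm b_0)\cdots\}+\bm b_L,
\end{equation}
where $\sigma(x)=\max(x,0)$ acts on each coordinate. The class $\mathcal G=\mathcal G(L,s,\mathbf p,D)$ consists of the networks with all parameters in $[-1,1]$, $\sum_{l=1}^L(\|W_l\|_0+\|\bm b_l\|_0)\le s$ and $\|g\|_\infty\le D$.

The targets belong to the class $\mathcal H=\mathcal H(q,\bm\beta,\mathbf d,\tilde{\mathbf d},M)$ of \citet{schm:20}. Its members are the real functions $g^{(q)}\circ\cdots\circ g^{(0)}$ on $[0,1]^p$, where $g^{(k)}$ maps $[a_k,b_k]^{d_k}$ into $[a_{k+1},b_{k+1}]^{d_{k+1}}$ and $|a_k|,|b_k|\le M$. Each coordinate of $g^{(k)}$ depends on $\tilde d_k$ variables and has $\beta_k$-H\"older norm at most $M$. Set
\[
\kappa_n=\max_{0\le k\le q}n^{-\tilde\beta_k/(2\tilde\beta_k+\tilde d_k)},\qquad \tilde\beta_k=\beta_k\prod_{l=k+1}^q\min(\beta_l,1).
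\]
\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} $D\ge\max(M,1)$, $c_0\log n\le L\lesssim\log n$, $s\asymp n\kappa_n^2\log n$, and $n\kappa_n^2\lesssim p_l\lesssim n$ uniformly in $1\le l\le L$. The constant $c_0$ depends only on $\mathcal H$; see \ref{f1} in Section \ref{supp:facts}.
\end{enumerate}
\citet{iao:25} display only the upper bounds on $L$ and $s$. The lower bounds are implicit there, since their proof invokes that of Theorem 1 in \citet{schm:20}, which requires them. Some lower bound is indispensable, as networks with bounded $s$ cannot approximate a general member of $\mathcal H$.

\subsection{Local Fr\'echet regression}
Let $(\Omega,d)$ be totally bounded, let $\mathcal T$ be a closed interval, and let $(\Z^0,Y)$ take values in $\mathcal T^r\times\Omega$. Given a kernel $K$, put $K_h(\bm u)=h^{-r}K(\bm u/h)$ and $\mu_j=E\{K_h(\Z^0-\z)(\Z^0-\z)^{\oplus j}\}$. The population criterion and its local linear smoothing are
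\begin{align}
Q(y,\z)&=E\{d^2(Y,y)\mid\Z^0=\z\},\nonumber\\
Q_h(y,\z)&=\frac{E\big[K_h(\Z^0-\z)\{1-\mu_1^\T\mu_2^{-1}(\Z^0-\z)\}\,d^2(Y,y)\big]}{\mu_0-\mu_1^\T\mu_2^{-1}\mu_1}.\label{eq:Qh}
\end{align}
Replacing every expectation in \eqref{eq:Qh}, including those in the $\mu_j$, by an average over independent copies $(\Z_i^0,Y_i)$, $i=1,\ldots,n$, gives the empirical criterion $\tilde Q_h(y,\z)$. The minimizers over $y$ of $Q$, $Q_h$ and $\tilde Q_h$ are denoted by $v(\z)$, $v_h(\z)$ and $\tilde v_h(\z)$.

\section{Methodology}
\label{sec:met}
We recall the model and estimator of \citet{iao:25}. The data are independent copies $(\X_i,Y_i)$, $i=1,\ldots,n$, of a pair $(\X,Y)$ in $[0,1]^p\times\Omega$. The conditional Fr\'echet mean of $Y$ given $\X$ lies on a manifold in $\Omega$, where it has coordinates $\Z^0=\bm g_0(\X)$, with $\bm g_0=(g_{01},\ldots,g_{0r})^\T$. The regression function is $m=v\circ\bm g_0$.

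The coordinates $\Z_i^0=\bm g_0(\X_i)$ are not observed. A manifold learning algorithm such as ISOMAP, applied to the responses, returns proxies $\Z_i=(Z_{i1},\ldots,Z_{ir})^\T$, which are modeled as follows.
\begin{enumerate}[label=(C\arabic*),start=2]
\item\label{c2} For each $j$,
\[
Z_{ij}=g_{0j}(\X_i)+\pi_j(\X_1,\ldots,\X_n)(\epsilon_{ij}+u_{nj}),\qquad i=1,\ldots,n,
\]
where $|\pi_j|\le C_{\pi_j}$ for a constant $C_{\pi_j}$ and the numbers $u_{nj}$ tend to zero. The variables $\epsilon_{1j},\ldots,\epsilon_{nj}$ are i.i.d., centered and independent of $(\X_1,\ldots,\X_n)$, with $P(|\epsilon_{ij}|\ge t)\le2\exp(-t^2)$.
\end{enumerate}
One network is fitted to each coordinate,
\begin{equation}
\label{eq:erm}
\hat g_j\in\argmin_{g\in\mathcal G}\sum_{i=1}^n\{Z_{ij}-g(\X_i)\}^2,\qquad \hat{\bm g}=(\hat g_1,\ldots,\hat g_r)^\T.
\end{equation}
Substituting $\hat\Z_i=\hat{\bm g}(\X_i)$ for $\Z_i^0$ in $\tilde Q_h$ gives a criterion $\hat Q_h$ with minimizer $\hat v_h$. From now on $\X$ is a new predictor, independent of the training data. The DFR estimate at $\X$ is
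\[
\hat m(\X)=\hat v_h(\hat\Z),\qquad\hat\Z=\hat{\bm g}(\X).
\]
When a sample criterion is undefined, because of a singular matrix or a zero denominator, its minimizer is taken to be an arbitrary point of $\Omega$.

\section{Asymptotic Properties}
\label{sec:the}
We bound the error of the networks, then the error of local Fr\'echet regression with perturbed predictors, and finally the size of the perturbation. Write
\[
u_n=\max_j|u_{nj}|^{1/2},\qquad \zeta_n=\kappa_n\log^{3/2}n+u_n,\qquad \xi_n=\kappa_n\log^{3/2}n+u_n^2.
\]
Thus $\zeta_n$ is the quantity in \eqref{eq:orig}, and $\xi_n\le\zeta_n$ for large $n$.
\begin{enumerate}[label=(C\arabic*),start=3]
\item\label{c3} $g_{0j}\in\mathcal H$ for $j=1,\ldots,r$.
\end{enumerate}

\begin{thm}
\label{thm:dnn}
Under \ref{c1}--\ref{c3}, any minimizers in \eqref{eq:erm} satisfy
\[
E\Big(\frac1n\sum_{i=1}^n\|\hat\Z_i-\Z_i^0\|^2\Big)+E\big(\|\hat\Z-\Z^0\|^2\big)=O(\xi_n^2).
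\]
\end{thm}

\citet{iao:25} state their in-sample bound for each index $i$. The two forms agree when the embedding and the fit treat the observations symmetrically. We need only the average, and so assume no such symmetry.

The smoothing step requires \ref{a1} and \ref{a2} from the Appendix and the three conditions below. Since \eqref{eq:orig} concerns the random point $\Z^0$, conditions involving $\z$ are understood to hold for almost every $\z$ under the law of $\Z^0$. All constants in them other than the exponents may depend on $\z$.
\begin{enumerate}[label=(C\arabic*),start=4]
\item\label{c4} The minimizers $v(\z)$, $v_h(\z)$, $\tilde v_h(\z)$ and $\hat v_h(\hat\Z)$ exist, the last two almost surely when their criteria are defined. For every $\varepsilon>0$,
\[
\inf_{d\{y,v(\z)\}>\varepsilon}Q(y,\z)>Q\{v(\z),\z\}.
\]
\item\label{c5} As $t\to0$, $\int_0^1[1+\log N\{t\varepsilon,B_t(v(\z)),d\}]^{1/2}\,d\varepsilon=O(1)$.
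\item\label{c6} There are $\eta_k,C_k>0$ and $\gamma_k>1$, $k=1,2,3$, such that, with
\[
I_k(G,a)=\inf_{d(y,a)<\eta_k}\{G(y)-G(a)-C_kd(y,a)^{\gamma_k}\},
\]
\begin{enumerate}[label=(\roman*)]
\item $I_1\{Q(\cdot,\z),v(\z)\}\ge0$,
\item $\liminf_{h\to0}I_2\{Q_h(\cdot,\z),v_h(\z)\}\ge0$,
\item $P[I_3\{\tilde Q_h(\cdot,\z),\tilde v_h(\z)\}\ge0]\to1$.
\end{enumerate}
\end{enumerate}
Condition \ref{c6} is unchanged from \citet{iao:25}. The other two are weaker than theirs, which also ask for separation of the minima of $Q_h$, $\tilde Q_h$ and $\hat Q_h$ and for the entropy bound at every point of $\Omega$. Throughout,
\[
\gamma=\min(\gamma_1,\gamma_2,\gamma_3).
\]

To measure the effect of errors in the predictors, let $\phi_j(\bm u)=K(\bm u)\bm u^{\oplus j}$ and
\[
\U_i=\frac{\Z_i^0-\Z^0}{h},\qquad\hat\U_i=\frac{\hat\Z_i-\hat\Z}{h},\qquad
\Delta_n=\frac1{nh^r}\sum_{i=1}^n\sum_{j=0}^2\|\phi_j(\hat\U_i)-\phi_j(\U_i)\|.
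\]
Let $P_{\z}$ and $E_{\z}$ denote probability and expectation given $\Z^0=\z$. This conditioning leaves the law of the training data unchanged. In the next result $\hat\Z_1,\ldots,\hat\Z_n,\hat\Z$ may be any random vectors, with arbitrary dependence on the responses.

\begin{prop}
\label{prop:lfr}
Assume \ref{c4}--\ref{c6}, \ref{a1} and \ref{a2}. Let $\rho_n\to0$ be numbers with $\rho_n\ge h^2+(nh^r)^{-1/2}$, and suppose that $\Delta_n\le B\rho_n$ for a constant $B$. Then for almost every $\z$, under $P_{\z}$,
\[
d\{\hat v_h(\hat\Z),v(\z)\}=O_p\big(\rho_n^{1/(\gamma-1)}\big).
\]
\end{prop}

The functions $\phi_j$ are Lipschitz, so Theorem \ref{thm:dnn} gives $\Delta_n=O_p(h^{-r-1}\xi_n)$ at once. This already suffices for \eqref{eq:orig}. A few more lines remove the factor $h^{-r}$, because each observation affects $\Delta_n$ only when $\Z^0$ falls in a set of volume $O(h^r)$.

\begin{prop}
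\label{prop:eiv}
Assume \ref{c1}--\ref{c3}, \ref{a1} and \ref{a2}. If $\xi_n/h\to0$, then the fitted values of the networks satisfy $\Delta_n=O_p(\xi_n/h)$.
\end{prop}

The two propositions combine to give the main result.

\begin{thm}
\label{thm:main}
Assume \ref{c1}--\ref{c6}, \ref{a1} and \ref{a2}. If $h\to0$, $nh^r\to\infty$ and $\xi_n/h\to0$, then
\begin{equation}
\label{eq:main}
d\{\hat m(\X),m(\X)\}=O_p\Big[\big\{h^2+(nh^r)^{-1/2}+\xi_n/h\big\}^{1/(\gamma-1)}\Big].
\end{equation}
Consequently, \eqref{eq:orig} holds whenever $nh^r\to\infty$ and $h^{-r-2}\zeta_n\to0$.
\end{thm}

To deduce \eqref{eq:orig} we may assume $h\to0$, since $\Omega$ is bounded and the claim is trivial along any subsequence on which $h$ stays away from zero. For large $n$ we then have $\xi_n/h\le h^{-r-1}\zeta_n\to0$. So \eqref{eq:main} applies, and the numbers $x_1=h^2$, $x_2=(nh^r)^{-1/2}$ and $x_3=h^{-r-1}\zeta_n$ are at most one. As $\gamma\le\gamma_k$,
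\[
(x_1+x_2+x_3)^{1/(\gamma-1)}\lesssim\sum_{k=1}^3x_k^{1/(\gamma-1)}\le\sum_{k=1}^3x_k^{1/(\gamma_k-1)},
\]
which is the rate in \eqref{eq:orig}.

\section{Discussion}
\label{sec:dis}
Bias, sampling error and network error are all perturbations of one population criterion, and they can be added before curvature is used. Only the part of \ref{c6} with the smallest exponent enters the proof. In a new metric space it is therefore enough to verify any one of the three parts.

The proof relies on approximation and covering bounds for ReLU networks and on a textbook maximal inequality, as the original does. Assumption \ref{c2} remains a hypothesis about the manifold learning step, and we do not verify it for ISOMAP. Proposition \ref{prop:eiv} uses the randomness of the new predictor, so the improved factor $h^{-1}$ is not asserted at a prescribed point. We do not claim that \eqref{eq:main} is optimal.

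\section*{Appendix A. Kernel and distributional assumptions}
\begin{enumerate}[label=(A\arabic*)]
\item\label{a1} $K$ is a Lipschitz probability density on $\R^r$ that vanishes outside $[-1,1]^r$ and satisfies $K(-\bm u)=K(\bm u)$.
\item\label{a2} On $\mathcal T^r$, the density $f_{\Z^0}$ of $\Z^0$ and its conditional densities $f_{\Z^0|Y}(\cdot,y)$, $y\in\Omega$, exist and are twice continuously differentiable. The second derivatives of $f_{\Z^0|Y}(\z,y)$ in $\z$ are bounded uniformly in $(\z,y)$.
\end{enumerate}
Both are implied by the corresponding conditions of \citet{iao:25}. Since $\Z^0=\bm g_0(\X)$ is bounded, $f_{\Z^0}$ has compact support and is bounded.

\newpage
\begin{center}
{\large\bf Supplementary Material}
\end{center}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

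\subsection{Results Used Without Proof}
\label{supp:facts}
Let $\mathcal N(s)$ be the set of networks \eqref{eq:dnn} with parameters in $[-1,1]$, $\bm b_L=0$, and at most $s$ nonzero parameters in all layers together. The first two facts are deterministic.
\begin{enumerate}[label=(F\arabic*)]
\item\label{f1} {\em Approximation} (\citealp{schm:20}, Theorem 5 and the construction in the proof of Theorem 1; see also \citealp{schm:24}). There is a constant $c_0=c_0(\mathcal H)$ such that, under \ref{c1} and for large $n$, every $g\in\mathcal H$ admits $g^*\in\mathcal N(s)$ with $\|g^*\|_\infty\le D$ and $\|g^*-g\|_\infty\lesssim\kappa_n$.
\item\label{f2} {\em Covering} \citep[Lemma 5]{schm:20}. With $V=\prod_{l=0}^{L+1}(p_l+1)$, where $p_0=p$ and $p_{L+1}=1$, and for $0<\delta\le1$,
\[
\log N\{\delta,\mathcal N(s),\|\cdot\|_\infty\}\le(s+1)\log\{2\delta^{-1}(L+1)V^2\}.
\]
\item\label{f3} {\em Maximal inequality} \citep[Theorem 2.14.2]{well:96}. Let $O_1,\ldots,O_n$ be i.i.d., and let $\mathcal F$ be a class of measurable functions with $|f|\le F\in L^2$ for all $f\in\mathcal F$. If $N_{[\,]}(\delta)$ is the least number of brackets of $L^2$ width at most $\delta$ that cover $\mathcal F$, then, with a universal constant,
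\[
E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^nf(O_i)-Ef(O_1)\Big|\lesssim\frac{\|F\|_{L^2}}{\sqrt n}\int_0^1\big\{1+\log N_{[\,]}(\varepsilon\|F\|_{L^2})\big\}^{1/2}d\varepsilon.
\]
\end{enumerate}

\subsection{Proof of Theorem \ref{thm:dnn}}
\begin{proof}
Fix $j$ and drop it from $\pi_j$, $\epsilon_{ij}$ and $u_{nj}$. The functions in $\mathcal F=\mathcal G-g_{0j}$ are bounded by $2D$. In a network from $\mathcal G$, at most $s$ units of the first hidden layer have a nonzero outgoing weight. The network is therefore a member of $\mathcal N\{(p+2)s\}$ plus a constant in $[-1,1]$. By \ref{f2} and \ref{c1}, $\mathcal F$ contains a sup-norm $1/n$-net of size $N$ with $\log N\lesssim sL\log n\lesssim n\kappa_n^2\log^3n$.

Let $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ be the empirical inner product and norm, and let $\|\cdot\|_{\X}$ be the $L^2$ norm under the law of $\X$. Put
\[
S(f)=2\langle\pi\epsilon,f\rangle_n-\tfrac14\|f\|_n^2,\qquad T(f)=\tfrac12\|f\|_{\X}^2-\|f\|_n^2.
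\]
Given $\X_1,\ldots,\X_n$, the variables $\pi\epsilon_i$ are independent, with moment generating functions at most $\exp(\nu^2t^2/2)$ for a constant $\nu>0$ \citep[Proposition 2.5.2]{vers:18}. For each fixed $f\in\mathcal F$, this gives the first of the bounds
\[
E\exp\{nS(f)/(8\nu^2)\}\le1,\qquad E\exp\{nT(f)/(4D^2)\}\le1.
\]
The second follows from independence and $E\exp(-R)\le1-ER/2\le\exp(-ER/2)$, applied to $R=f^2(\X_i)/(4D^2)\in[0,1]$.

If $E\exp(V_k)\le1$ for $k=1,\ldots,N$, Jensen's inequality gives $E\max_kV_k\le\log N$. Moving $f$ to the nearest point of the net changes $S$ and $T$ by at most a constant times $(1+n^{-1}\sum_i|\epsilon_i|)/n$. Hence
\begin{equation}
\label{eq:offset}
E\sup_{\mathcal F}S\lesssim\kappa_n^2\log^3n,\qquad E\sup_{\mathcal F}T\lesssim\kappa_n^2\log^3n.
\end{equation}

Let $\hat f=\hat g_j-g_{0j}$, and use \ref{f1} to choose a nonrandom $f^*\in\mathcal F$ with $\|f^*\|_\infty\lesssim\kappa_n$. By \eqref{eq:erm},
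\[
\|\hat f\|_n^2\le\|f^*\|_n^2+2\langle\pi\epsilon+\pi u,\hat f-f^*\rangle_n.
\]
Since $2\langle\pi u,\hat f-f^*\rangle_n\le\frac14\|\hat f\|_n^2+\|f^*\|_n^2+5\pi^2u^2$, we obtain
\[
\tfrac12\|\hat f\|_n^2\le S(\hat f)-2\langle\pi\epsilon,f^*\rangle_n+2\|f^*\|_n^2+5\pi^2u^2.
\]
The inner product on the right has mean zero, so \eqref{eq:offset} yields $E\|\hat f\|_n^2\lesssim\xi_n^2$. The identity $\|\hat f\|_{\X}^2=2T(\hat f)+2\|\hat f\|_n^2$ then yields $E\|\hat f\|_{\X}^2\lesssim\xi_n^2$. Summing over $j$ completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lfr}}
Fix an interior point $\z$ of $\mathcal T^r$ with $f_{\Z^0}(\z)>0$ at which \ref{c4}--\ref{c6} hold, together with Bayes' formula
\[
f_{\Z^0}(\z)\,P(Y\in dy\mid\Z^0=\z)=f_{\Z^0|Y}(\z,y)\,F_Y(dy),
\]
where $F_Y$ is the law of $Y$. Almost every $\z$ qualifies. In this section probabilities refer to $P_{\z}$, constants may depend on $\z$ and $B$, and $n$ is large. We abbreviate $v=v(\z)$ and $Q=Q(\cdot,\z)$.

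Multiplying $d$ by a constant in the criteria changes neither the minimizers nor the form of \ref{c4}--\ref{c6}. We may thus assume $\operatorname{diam}(\Omega)\le1/2$, so that $d^2$ is 1-Lipschitz in each argument. The functions $\ell_y=d^2(\cdot,y)-d^2(\cdot,v)$ then satisfy
\begin{equation}
\label{eq:lip}
\|\ell_y-\ell_{y'}\|_\infty\le d(y,y'),\qquad\|\ell_y\|_\infty\le d(y,v).
\end{equation}

The first lemma shows that curvature passes to the limit.

\begin{lem}
\label{lem:limit}
Let $G_n$ be nonrandom functions on $\Omega$, with minimizers $a_n$, that converge uniformly to $Q$. If $\liminf_nI_k(G_n,a_n)\ge0$ for some $k$, then there is $c>0$ with $Q(y)-Q(v)\ge c\,d(y,v)^{\gamma_k}$ for all $y\in\Omega$.
\end{lem}

\begin{proof}
Since $Q(a_n)-Q(v)\le2\|G_n-Q\|_\infty$, \ref{c4} gives $a_n\to v$. Also $G_n(a_n)=\min G_n\to Q(v)$. If $d(y,v)<\eta_k$, then eventually $d(y,a_n)<\eta_k$, and letting $n\to\infty$ gives $Q(y)-Q(v)\ge C_kd(y,v)^{\gamma_k}$. For the remaining $y$, the difference $Q(y)-Q(v)$ is bounded away from zero by \ref{c4}, while $d(y,v)\le1/2$.
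\end{proof}

For bounded measurable $\ell:\Omega\to\R$ and $j=0,1,2$, define the linear maps
\begin{align*}
\hat A_j(\ell)&=\frac1{nh^r}\sum_{i=1}^n\phi_j(\hat\U_i)\ell(Y_i),&
\tilde A_j(\ell)&=\frac1{nh^r}\sum_{i=1}^n\phi_j(\U_i)\ell(Y_i),\\
A_j(\ell)&=E_{\z}\tilde A_j(\ell),&
A_j^0(\ell)&=f_{\Z^0}(\z)\,E\{\ell(Y)\mid\Z^0=\z\}\int\phi_j.
\end{align*}
By \ref{a1}, $\int\phi_0=1$, $\int\phi_1=0$, and $\int\phi_2$ is positive definite. The sampling error near $v$ is measured by
\[
\omega(t)=\sum_{j=0}^1\ \sup_{y\in B_t(v)}\|\tilde A_j(\ell_y)-A_j(\ell_y)\|.
\]

\begin{lem}
\label{lem:kernel}
Uniformly over $\|\ell\|_\infty\le1$ and $j=0,1,2$:
\begin{enumerate}[label=(\alph*)]
\item $\|\hat A_j(\ell)-\tilde A_j(\ell)\|\le\Delta_n$;
\item $\|A_j(\ell)-A_j^0(\ell)\|\lesssim h$, and $|A_0(\ell)-A_0^0(\ell)|\lesssim h^2$;
\item $E_{\z}\|\tilde A_j(\ell)-A_j(\ell)\|\lesssim(nh^r)^{-1/2}$.
\end{enumerate}
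Moreover, there is $t_0>0$ such that $E_{\z}\omega(t)\lesssim t(nh^r)^{-1/2}$ uniformly over $0<t\le t_0$.
\end{lem}

\begin{proof}
Part (a) is immediate from the definition of $\Delta_n$. For (b), write $f_y=f_{\Z^0|Y}(\cdot,y)$. A change of variables and \ref{a2} give
\begin{align*}
A_j(\ell)&=\iint\ell(y)\phi_j(\bm u)f_y(\z+h\bm u)\,d\bm u\,F_Y(dy)\\
&=A_j^0(\ell)+h\iint\ell(y)\phi_j(\bm u)\{\bm u^\T\nabla f_y(\z)\}\,d\bm u\,F_Y(dy)+O(h^2).
\end{align*}
The middle term vanishes for $j=0$ because $K$ is symmetric. To bound it in general, take a step of small fixed length $a$ from $\z$ against the gradient. This gives $0\le f_y(\z)-a\|\nabla f_y(\z)\|+Ca^2$ with $C$ free of $y$. So $\|\nabla f_y(\z)\|$ is $F_Y$-integrable, and the middle term is $O(h)$.

Let $W$ be an entry of $h^{-r}\phi_j(\U_1)$. As $f_{\Z^0}$ is bounded, $E_{\z}W^2\lesssim h^{-r}$, and (c) follows by computing the variance of an average.

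For the last claim, apply \ref{f3} to the class $\{W\ell_y(Y_1):y\in B_t(v)\}$. By \eqref{eq:lip} it has envelope $F=t|W|$. The centers $y_k$ of a $t\varepsilon/2$-cover of $B_t(v)$ give brackets $W\ell_{y_k}(Y_1)\pm\varepsilon F/2$, of width $\varepsilon\|F\|_{L^2}$. The integral in \ref{f3} is thus at most twice the one in \ref{c5}, and $\|F\|_{L^2}\lesssim th^{-r/2}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lfr}]
Write $\hat v=\hat v_h(\hat\Z)$ and $\hat d=d(\hat v,v)$.

{\em Step 1: uniform convergence.} With $\hat{\bm\theta}=\hat A_2(1)^{-1}\hat A_1(1)$, the definition of $\hat Q_h$ reads
\begin{equation}
\label{eq:ratio}
\hat Q_h(y,\hat\Z)=\frac{\hat A_0\{d^2(\cdot,y)\}-\hat{\bm\theta}^\T\hat A_1\{d^2(\cdot,y)\}}{\hat A_0(1)-\hat{\bm\theta}^\T\hat A_1(1)}.
\end{equation}
Lemma \ref{lem:kernel} gives $\hat A_j(\ell)=A_j^0(\ell)+O_p(h+\rho_n)$ for each fixed $\ell$. Since $A_1^0=0$ and $A_2^0(1)$ is invertible,
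\begin{equation}
\label{eq:theta}
\hat{\bm\theta}=O_p(h+\rho_n).
\end{equation}
Hence, in probability, the denominator in \eqref{eq:ratio} tends to $f_{\Z^0}(\z)>0$ and $\hat Q_h(y,\hat\Z)\to Q(y)$ for each $y$.

By \eqref{eq:theta} and the compact support of $K$, with probability tending to one all the weights $K(\hat\U_i)(1-\hat{\bm\theta}^\T\hat\U_i)$ are nonnegative. Then $\hat Q_h(\cdot,\hat\Z)$ is an average of the functions $d^2(Y_i,\cdot)$ and so is 1-Lipschitz, as is $Q$. Because $\Omega$ is totally bounded, the convergence is uniform in $y$. In particular $Q(\hat v)-Q(v)=o_p(1)$, and $\hat d=o_p(1)$ by \ref{c4}. The same reasoning with $\tilde A_j$ or $A_j$ in place of $\hat A_j$ shows that $\|\tilde Q_h(\cdot,\z)-Q\|_\infty=o_p(1)$ and $\|Q_h(\cdot,\z)-Q\|_\infty\to0$.

{\em Step 2: curvature.} We claim that for some $c>0$,
\begin{equation}
\label{eq:growth}
Q(y)-Q(v)\ge c\,d(y,v)^\gamma\qquad\text{for all }y\in\Omega.
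\end{equation}
If $\gamma=\gamma_1$ or $\gamma=\gamma_2$, apply Lemma \ref{lem:limit} to $G_n=Q$ or $G_n=Q_h(\cdot,\z)$, respectively. If $\gamma=\gamma_3$, choose $\varepsilon_n\to0$ so that $\|\tilde Q_h(\cdot,\z)-Q\|_\infty\le\varepsilon_n$ with probability tending to one. For large $n$ this event meets the event in \ref{c6}(iii). Let $G_n$ be the realization of $\tilde Q_h(\cdot,\z)$ at one outcome in the intersection, and apply the lemma.

{\em Step 3: comparison with the target.} Let $\ell=\ell_{\hat v}$, so that $\|\ell\|_\infty\le\hat d$. Parts (a) and (b) of Lemma \ref{lem:kernel} hold for all functions simultaneously, so they apply to this random one and give
\[
|\hat A_0(\ell)-A_0^0(\ell)|\lesssim\rho_n\hat d+\omega(\hat d),\qquad
\|\hat A_1(\ell)\|\lesssim(h+\rho_n)\hat d+\omega(\hat d).
\]
By \eqref{eq:growth}, $A_0^0(\ell)\ge cf_{\Z^0}(\z)\hat d^{\,\gamma}$. When the denominator in \eqref{eq:ratio} is positive, the minimality of $\hat v$ gives $\hat A_0(\ell)\le\hat{\bm\theta}^\T\hat A_1(\ell)$. Therefore, with probability tending to one,
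\begin{equation}
\label{eq:basic}
\hat d^{\,\gamma}\le\Lambda_n\{\rho_n\hat d+\omega(\hat d)\},\qquad
\Lambda_n=C\{1+\|\hat{\bm\theta}\|(h+\rho_n)/\rho_n\},
\end{equation}
for a constant $C$. By \eqref{eq:theta} and $(h+\rho_n)^2\lesssim\rho_n$, we have $\Lambda_n=O_p(1)$.

{\em Step 4: a union bound.} Fix $\lambda>0$ and put $\delta=(\lambda^2\rho_n)^{1/(\gamma-1)}$. Suppose that \eqref{eq:basic} holds, $\Lambda_n\le\lambda$ and $\delta<\hat d\le t_0$. Then $t/2<\hat d\le t$ for some $t=2^{-k}t_0>\delta$ with $k\ge0$ an integer. As $\omega$ is nondecreasing, $\rho_nt+\omega(t)\ge(t/2)^\gamma/\lambda$ for this $t$. By Markov's inequality and Lemma \ref{lem:kernel}, the probability that such a $t$ exists is at most a constant times
\[
\lambda\rho_n\sum_{t=2^{-k}t_0>\delta}t^{1-\gamma}\lesssim\lambda\rho_n\delta^{1-\gamma}=1/\lambda.
\]
Since $\hat d=o_p(1)$, it follows that
\[
\limsup_nP_{\z}(\hat d>\delta)\le\limsup_nP_{\z}(\Lambda_n>\lambda)+O(1/\lambda),
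\]
and the right side tends to zero as $\lambda\to\infty$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:eiv}}
\begin{proof}
Put $e_i=\|\hat\Z_i-\Z_i^0\|$ and $e_0=\|\hat\Z-\Z^0\|$. By Theorem \ref{thm:dnn}, $e_0=O_p(\xi_n)$, so $e_0\le h$ with probability tending to one. On that event, the $i$th summand of $\Delta_n$ vanishes unless $\Z^0$ lies in $S_i$, the union of the two cubes of side $4h$ centered at $\Z_i^0$ and $\hat\Z_i$. Since the $\phi_j$ are Lipschitz, on that event
\[
\Delta_n\lesssim\frac1{nh}\sum_{i=1}^n(e_i+e_0)J_i,\qquad J_i=h^{-r}\mathbf 1(\Z^0\in S_i).
\]
The training data determine $S_i$ and $e_i$ for $i\ge1$, and $\Z^0$ is independent of them. Given the training data, $J_i$ thus has mean at most $2\cdot4^r\|f_{\Z^0}\|_\infty$. Hence $n^{-1}\sum_iJ_i=O_p(1)$, and
\[
E\Big(\frac1n\sum_{i=1}^ne_iJ_i\Big)\lesssim E\Big(\frac1n\sum_{i=1}^ne_i\Big)\lesssim\xi_n
\]
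by Theorem \ref{thm:dnn} and the Cauchy--Schwarz inequality. Therefore $\Delta_n=O_p(\xi_n/h)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Let $\rho_n=h^2+(nh^r)^{-1/2}+\xi_n/h$ and fix $\varepsilon>0$. By Proposition \ref{prop:eiv} there is a constant $B$ with $P(\Delta_n>B\rho_n)\le\varepsilon$ for large $n$. On the event $\Delta_n>B\rho_n$, replace every $\hat\Z_i$ by $\Z_i^0$ and $\hat\Z$ by $\Z^0$. This alters the estimator with probability at most $\varepsilon$, and the altered vectors always satisfy $\Delta_n\le B\rho_n$.

Let $p_n(\z,\lambda)$ be the $P_{\z}$-probability that the altered estimator is farther than $\lambda\rho_n^{1/(\gamma-1)}$ from $m(\X)=v(\Z^0)$. By Fatou's lemma, the original estimator satisfies
\[
\limsup_nP\big[d\{\hat m(\X),m(\X)\}>\lambda\rho_n^{1/(\gamma-1)}\big]\le\varepsilon+E\Big\{\limsup_np_n(\Z^0,\lambda)\Big\}.
\]
By Proposition \ref{prop:lfr} and bounded convergence, the expectation tends to zero as $\lambda\to\infty$. This proves \eqref{eq:main}, from which \eqref{eq:orig} was deduced in Section \ref{sec:the}.
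\end{proof}

\end{document}
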